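# Single-Copy Gradient Estimation for Lie-Closed Ansätze at Gaussian-Perturbed Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Mozakka and Szpankowski use classical shadows to estimate the gradient of the ansatz $\exp(i\sum_j a_jG_j)$ when its $p$ generators are Pauli strings closed under commutation. Their copy bound is proportional to the squared Hilbert–Schmidt norm of the observable and exponential in the size of the parameters. We study the problem after a Gaussian perturbation of the parameters, of standard deviation $\sigma$, around any known point. Assume that the generators form an orthonormal basis of a Lie algebra for an invariant inner product, and that they and the known observable have operator norm at most one. Then one measurement of one copy gives an unbiased estimate of the whole gradient at the perturbed point. The variance of each component, maximized over input states and averaged over the perturbation, is
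$$O\big(1+\sigma^{-2}\log^2(1+\sigma\sqrt\kappa)\big),$$
where $\kappa\le4p$ is the norm of the Killing form. For a free-fermionic family centered at the origin, no adaptive single-copy protocol using at least $p^2$ copies improves this rate, for any $\sigma$. We also construct non-Pauli generators showing that a dynamical Lie algebra of polynomial dimension cannot replace closure. Our bounds count copies and not running time.

## 1 Introduction

Training a parameterized quantum circuit requires its gradient, and every measurement of the gradient consumes a copy of the input state. The partial derivatives are expectation values of observables that usually do not commute. For general circuits, this rules out a copy cost polylogarithmic in the number of parameters unless several copies are measured together [2].

Heidari, Mozakka and Szpankowski [1] use Lie algebraic structure to reduce the cost. They consider $U(a)=e^{iA(a)}$ with $A(a)=\sum_{j=1}^pa_jG_j$, where the $G_j$ are Pauli strings closed under commutation. They write the gradient as $\vec Df(V)$, where $\vec D$ lists $p$ Hadamard test expectations and $f(V)$ is a known matrix. If $|a_j|\le a_{\max}$ for all $j$, their Theorem 5 estimates the gradient from
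$$O\Big(\operatorname{tr}(O^2)\,\frac{e^{pa_{\max}}}{pa_{\max}}\,\frac{\log(p/\delta)}{\epsilon^2}\Big)$$
copies, where $O$ is the observable. They leave lower bounds as an open direction.

The exponential factor is easy to remove, since $f(V)$ is an average of conjugations. The factor $\operatorname{tr}(O^2)$ is the real obstacle, because it equals $2^n$ for a Pauli observable on $n$ qubits. It cannot simply be replaced by the squared operator norm: near $a=0$, some closed families have single-copy variance of order $\sqrt p$ (Theorem 2).

We show that this difficulty disappears under random perturbation of the parameters, in the sense of smoothed analysis [3]. The reason lies in $f(V)$. This matrix damps the parts of a generator that oscillate quickly under $A$. What remains lies, scale by scale, in subalgebras built from nearby eigenvalues of $A$. Gaussian noise makes these subalgebras cheap to measure.

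### 1.1 Summary of the Main Results

Let $a\sim\mathcal N(a_0,\sigma^2I)$, with $a_0$, $\sigma$ and $a$ known. The target is the gradient at $a$. The generators and the known observable have operator norm at most one. *Closed* generators are defined in Section 2.1 and include all Pauli families closed under commutation. Put
$$\Lambda=1+\frac{\log^2(1+\sigma\sqrt\kappa)}{\sigma^2}.\tag{1}$$
For Pauli generators, $\kappa$ is four times the largest number of generators that anticommute with a given one.

- For closed generators and every $a_0$, there is an unbiased single-copy estimator whose components have expected variance $O(\Lambda)$ (Theorem 1). With high probability, $O(\Lambda\log^3(2p)/\epsilon^2)$ copies give all derivatives to accuracy $\epsilon$ (Corollary 1).
- For the Majorana bilinears together with one commuting generator, and $a_0=0$, the optimal mean squared error from $N\ge p^2$ single copies is $\Theta(\Lambda/N)$ for every $\sigma$ (Theorem 2). In particular, the squared logarithm in (1) is necessary.
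- For large $p$ and $p^{-1/2}\le\sigma\le p^{1/2}$, there are generators, neither closed nor Pauli strings, whose dynamical Lie algebra (DLA) has polynomial dimension and whose error at $a_0=0$ is $\Omega(\sqrt p/(\sigma N))$ for $N\ge p^2$ (Theorem 3).

In all three statements, the input state is the worst one for the given $a$.

### 1.2 Comparison With Related Methods

Table 1 compares methods that measure one copy at a time.

| Method | Generators | Further assumption | Copies for accuracy $\epsilon$ |
|---|---|---|---|
| Hadamard tests [1], stochastic shift rule [4] | Pauli (closed in [1]) | none | $\tilde O(p/\epsilon^2)$ |
| Clifford shadows [1, 5], exponential factor removed | closed Pauli | none | $\tilde O(\operatorname{tr}(O^2)/\epsilon^2)$ |
| Reversed test [6] with matchgate shadows [7, 8] | Majorana bilinears | none | $\tilde O(\sqrt p/\epsilon^2)$ |
| Corollary 1 | any closed family | perturbed parameters | $\tilde O((1+\sigma^{-2})/\epsilon^2)$ |

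*Table 1. Here $\|O\|\le1$, and $\tilde O$ hides powers of $\log p$.*

**Commuting structure.** Bowles, Wierichs and Park [9] obtain cheap gradients from commuting generators or blocks. Chinzei et al. [10] show that the number of commuting gradient components falls as a deep circuit becomes more expressive. Our estimator does not need commuting components, and it applies even to $\mathfrak{su}(2^n)$.

**Shadow tomography.** Abbas et al. [2] reach a polylogarithmic dependence on $p$ with measurements across copies. Single-copy shadows for general groups are developed in [11]. For matchgate shadows on $n$ modes, the sharp worst-case variance for a bounded quadratic observable is of order $n$ [8]. These shadows use a fixed ensemble, whereas our measurement depends on $A(a)$.

**Techniques.** The exchange of generator and observable is the reversed Hadamard test of Li et al. [6]. Random evolution times come from Banchi and Crooks [4]. Joint measurement by Gaussian pointers goes back to Arthurs and Kelly [12]; see [13] for spins and [14] for isotropic measurements of compact Lie algebras. The lower bounds combine a Fisher information bound in the style of Gill and Massar [15] with the van Trees argument [16]. Our random matrix lemma uses conditioning on a minor, as in [17, 18]. It is closest to the estimates of Aizenman et al. [18], which are also uniform in the unperturbed matrix.

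## 2 Preliminaries and Model

**Notation.** The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\operatorname{ad}_X=[X,\cdot]$, and $\mathrm X,\mathrm Z$ for Pauli matrices. A *Lie algebra* here is a real space of Hermitian matrices closed under $i[\cdot,\cdot]$. It is the direct sum of its center and of compact simple ideals. We use the standard structure theory of such algebras [19].

### 2.1 Closed Generators

**Definition 1.** Linearly independent Hermitian operators $G_1,\dots,G_p$ with $\|G_j\|\le1$ are *closed* if their real span $\mathfrak g$ is a Lie algebra, and the inner product that makes them orthonormal is invariant under conjugation by $e^{iX}$, $X\in\mathfrak g$. The corresponding norm is denoted by $|X|$.

Distinct Pauli strings closed under commutation are closed, with $\langle X,Y\rangle=2^{-n}\operatorname{tr}XY$. So is any Hilbert–Schmidt orthonormal basis of a DLA, after a common rescaling.

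The Killing form of a Lie algebra $\mathfrak l$ is $K_{\mathfrak l}(X)=\operatorname{tr}(\operatorname{ad}_X^2)\ge0$, with the trace taken on the complexification of $\mathfrak l$. Define
$$\kappa=\max_{|X|=1}K_{\mathfrak g}(X).$$
On a simple ideal $\mathfrak g_i$ we have $K_{\mathfrak g}=\kappa_i|\cdot|^2$. The eigenvalues of $\operatorname{ad}_{G_j}$ lie in $[-2,2]$, so
$$\kappa_i\dim\mathfrak g_i=\sum_j\operatorname{tr}_{\mathfrak g_i}(\operatorname{ad}_{G_j}^2)\le4p\dim\mathfrak g_i.$$
Hence $\kappa\le4p$. For Pauli generators the Killing form is diagonal, and $K_{\mathfrak g}(G_j)$ is four times the number of generators that anticommute with $G_j$.

### 2.2 General Framework

The loss is $\mathcal L(a)=\operatorname{tr}(O\rho^{out})$, where $\rho^{out}=e^{iA}\rho e^{-iA}$ and $A=A(a)$. The observable $O$ is known and $\|O\|\le1$. The state $\rho$ is unknown.

A *single-copy protocol* measures $N$ copies of $\rho^{out}$ one at a time and returns $\hat g\in\mathbb R^p$. Each POVM may depend on the known data and on earlier outcomes. Since $U(a)$ is known, this includes protocols that run modified circuits on $\rho$. The optimal mean squared error is
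$$\mathcal R_N=\inf_{\text{protocols}}\ \max_j\ \mathbb E_{a\sim\mathcal N(a_0,\sigma^2I)}\ \sup_\rho\ \mathbb E\big(\hat g_j-\partial_j\mathcal L(a)\big)^2.$$

### 2.3 Differential of the Matrix Exponential

Let $\varphi(\omega)=\int_0^1e^{it\omega}dt$. Duhamel's formula gives
$$\partial_j\mathcal L=i\operatorname{tr}\big(O[\bar G_j,\rho^{out}]\big)=i\operatorname{tr}\big(\bar G_j[\rho^{out},O]\big),\qquad\bar G_j=\varphi(\operatorname{ad}_A)G_j.\tag{2}$$
Up to sign conventions, the matrix of $\varphi(\operatorname{ad}_A)$ on $\mathfrak g$ is the matrix $f(V)$ of [1].

### 2.4 Reversed Hadamard Test

**Definition 2.** A linear map $T$ from a real vector space to Hermitian operators *has cost $v$* if there is one POVM whose outcome is a linear functional $\xi$ such that, for all states $\rho$ and all $X$,
$$\mathbb E\,\xi(X)=\operatorname{tr}(\rho\,T(X)),\qquad\mathbb E\,\xi(X)^2\le v(X).$$

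**Lemma 1.** If $\varphi(\operatorname{ad}_A)$ has cost $v$ on $\mathfrak g$, then one copy of $\rho^{out}$ gives $\hat g$ with $\mathbb E\hat g=\nabla\mathcal L$ and $\mathbb E\hat g_j^2\le4v(G_j)$.

*Proof.* Apply the instrument with Kraus operators $F_{\pm1}=(I\mp iO)/2$ and $F_0=\sqrt{(I-O^2)/2}$, and call its outcome $y$. Then measure $\xi$ and return $\hat g_j=2y\,\xi(G_j)$. Since $\sum_yyF_y\rho^{out}F_y^\dagger=\frac i2[\rho^{out},O]$, the mean is (2). The second moment is at most $4v(G_j)$ given each value of $y$. ∎

## 3 Joint Measurement of a Lie Algebra

We need two rules for combining measurements. If $h(\omega)=\int e^{it\omega}k(t)\,dt$ with $k$ real and integrable, put $\|h\|_*=\int|k|$. For example, $\|\varphi\|_*=1$.

**Lemma 2.** (a) If $T_l$ has cost $v_l$, $q_l>0$ and $\sum_lq_l\le1$, then $\sum_l\pm T_l$ has cost $\sum_lv_l/q_l$.

(b) If $T$ has cost $v$, then $h(\operatorname{ad}_A)T$ has cost $\|h\|_*^2v$.

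*Proof.* For (a), run measurement $l$ with probability $q_l$ and multiply its outcome by $\pm1/q_l$. With the remaining probability, return zero. For (b), draw $t$ with density $|k|/\|h\|_*$, apply $e^{-itA}$, measure, and multiply by $\|h\|_*\operatorname{sign}k(t)$. ∎

The next lemma measures a whole Lie algebra at once, with added noise controlled by its Killing form.

**Lemma 3.** Let $\mathfrak l$ be a Lie algebra with simple ideals $\mathfrak l_i$, and let $X_i$ be the component of $X$ in $\mathfrak l_i$. The identity map on $\mathfrak l$ has a cost $v$ such that, for every $D\ge1$,
$$v(X)\le37D\|X\|^2+\sum_{i:\ \dim\mathfrak l_i>D}K_{\mathfrak l_i}(X_i).$$

*Proof.* Decompose the Hilbert space into orthogonal irreducible subspaces, and measure which one is occupied. This preserves the expectations of elements of $\mathfrak l$, so we may work on one such subspace.

There the center acts by scalars, and the simple ideals act on separate tensor factors. Let $\mathfrak s=\bigoplus_{i\in\mathcal S}\mathfrak l_i$ be the sum of the ideals that act nontrivially. Then $X$ acts as $z(X)I+X_{\mathfrak s}$, where $z(X)$ is its normalized trace on the subspace. Thus $|z(X)|\le\|X\|$, and $X_{\mathfrak s}$ acts with norm at most $2\|X\|$.

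Let the $x_i\in\mathfrak l_i$ be independent centered Gaussians, with variance $t_i^2$ in each unit direction of the Killing form. By Schur's lemma, $\mathbb E\operatorname{ad}_{x_i}^2=t_i^2I$ and $\mathbb E\varphi(-\operatorname{ad}_{x_i})=\mu_i(t_i)I$ on $\mathfrak l_i$. By symmetry, $\varphi$ may be replaced here by $\sin\omega/\omega$. Hence $\mu_i$ is continuous, $\mu_i(t)\ge1-t^2/6$, and
$$\lim_{t\to\infty}\mu_i(t)=\operatorname{rank}\mathfrak l_i/\dim\mathfrak l_i\le1/3.$$
Choose $t_i$ with $\mu_i(t_i)=1/2$. Then $t_i^2\ge3$.

Let $\zeta$ be the square root of the density of $x=\sum_{i\in\mathcal S}x_i$ on $\mathfrak s$. Apply the isometry $\psi\mapsto\Psi(x)=\zeta(x)e^{ix}\psi$, and measure the commuting momenta $k_Y=-i\partial_Y$, $Y\in\mathfrak s$. We have
$$k_Y\Psi=e^{ix}\big(-i\,\partial_Y\zeta+\zeta\,\varphi(-\operatorname{ad}_x)Y\big)\psi.$$
So $k_Y$ has mean $\frac12\langle\psi|Y|\psi\rangle$. In its second moment the cross term vanishes, because $\varphi(-\operatorname{ad}_x)Y$ is Hermitian. With the norm taken on the subspace,
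$$\mathbb Ek_Y^2\le\|Y\|^2+\int|\partial_Y\zeta|^2=\|Y\|^2+\sum_{i\in\mathcal S}\frac{K_{\mathfrak l_i}(Y_i)}{4t_i^2}.$$
Therefore $\xi(X)=z(X)+2k_{X_{\mathfrak s}}$ is unbiased, and
$$\mathbb E\xi(X)^2\le34\|X\|^2+\tfrac23\sum_{i\in\mathcal S}K_{\mathfrak l_i}(X_i).$$

For $i\in\mathcal S$, let $\omega_i$ be the difference between the extreme eigenvalues of $X_i$ on its tensor factor. That action is faithful, so $K_{\mathfrak l_i}(X_i)\le\omega_i^2\dim\mathfrak l_i$. Also $\sum_i\omega_i\le2\|X\|$. The ideals of dimension at most $D$ thus contribute at most $4D\|X\|^2$ to the last sum. ∎

Taking $\mathfrak l=\mathfrak g$ and $D=1$, Lemmas 1–3 give variance $O(1+\kappa)$ at every $a$.

## 4 Gradient Estimation at Perturbed Parameters

**Theorem 1.** Let $G_1,\dots,G_p$ be closed, $\|O\|\le1$, $a_0\in\mathbb R^p$ and $\sigma>0$. For each $a$ there is a POVM on one copy of $\rho^{out}$, depending on $a,a_0,\sigma$ and $O$, whose outcome satisfies $\mathbb E\hat g=\nabla\mathcal L(a)$ for every $\rho$. Put $v_j(a)=\sup_\rho\mathbb E\hat g_j^2$. For $a\sim\mathcal N(a_0,\sigma^2I)$:

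1. $\mathbb E_a\,v_j(a)\le C\Lambda$ for every $j$.
2. For $0<\delta<1/2$, with probability at least $1-\delta$, $\max_jv_j(a)\le C\Lambda\log^2(2p/\delta)$.

The proof is in Section 6. Taking the sample mean, or the median of means in each coordinate, gives the following.

**Corollary 1.** Under these assumptions, $\mathcal R_N\le C\Lambda/N$ for all $N$. Moreover, for $0<\epsilon\le1$, $O(\Lambda\log^3(2p/\delta)/\epsilon^2)$ copies give $\|\hat g-\nabla\mathcal L(a)\|_\infty\le\epsilon$ with probability at least $1-2\delta$ over $a$ and the outcomes. The state may depend on $a$.

**Algorithm 1 (one copy; details in Section 6).**

1. Apply the reversed Hadamard test and record $y$.
2. Choose at random either a maximal abelian subalgebra containing $A(a_0)$, or a frequency scale $2^k$ and a subalgebra attached to that scale.
3. Evolve under $A(a)$ for a random time.
4. Measure the chosen subalgebra.
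5. Return the outcome, multiplied by $2y$ and by the sampling weights.

Since $a_0$ is arbitrary, the theorem applies at every step of an optimizer that adds fresh Gaussian noise to its iterates.

## 5 A Matching Lower Bound

Let $n\ge2$ be even, and let $\gamma_1,\dots,\gamma_{2n}$ be the Jordan–Wigner Majorana operators on qubits $1,\dots,n$. Take as generators all $i\gamma_u\gamma_v$ with $u<v$, together with $\mathrm Z_0$ on one further qubit. Up to signs this is a closed Pauli family, with $p=n(2n-1)+1$ and $\kappa=16(n-1)$.

**Theorem 2.** For this family, with $O=\mathrm X_0\mathrm Z_1\cdots\mathrm Z_{n/2}$ and $a_0=0$,
$$c\Lambda/N\le\mathcal R_N\le C\Lambda/N\qquad\text{for all }\sigma>0\text{ and }N\ge p^2.$$

Thus $N\mathcal R_N$ is of order $\sqrt p$ for $\sigma\le p^{-1/4}$, and of order $\log^2p$ for $\sigma=1$. We first prove a bound at a fixed parameter point. It does not require closure.

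**Lemma 4.** Fix $a$ and a set $\mathcal I$ of coordinates. Suppose that $O^2=I$ and that $O$ preserves a subspace $\mathcal V$ of dimension $d$. Let $Y_1,\dots,Y_q$ be Hermitian operators supported on $\mathcal V$ that anticommute with $O$ and satisfy $\|\sum_e\theta_eY_e\|^2\le b|\theta|^2$ for all $\theta\in\mathbb R^q$. Define $M_{je}=\operatorname{tr}(\bar G_jY_e)/d$ for $j\in\mathcal I$. Then every single-copy protocol with $N\ge q^2$ satisfies
$$\sum_{j\in\mathcal I}\sup_\rho\mathbb E(\hat g_j-\partial_j\mathcal L)^2\ge\frac{\|M\|_1^2}{11\,bN}.$$

*Proof.* We may assume that the left side is finite. Put $t=1/(2\sqrt{bq})$. Draw the $\theta_e$ independently with density $t^{-1}\cos^2(\pi\theta_e/2t)$ on $[-t,t]$, and let
$$\rho^{out}=\frac1d\Big(I_{\mathcal V}+\sum_e\theta_e\,iOY_e\Big).$$
This is a state, and it is at least $I_{\mathcal V}/2d$. By (2), the vector $g=(\partial_j\mathcal L)_{j\in\mathcal I}$ equals $2M\theta$.

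A POVM compressed to $\mathcal V$ has the form $d\,\omega_x\,\mu(dx)$, with states $\omega_x$ and a probability measure $\mu$. Its outcome has density $1+\langle\theta,y_x\rangle\ge1/2$ relative to $\mu$, where $(y_x)_e=\operatorname{tr}(\omega_x\,iOY_e)$. The norm assumption gives $|y_x|^2\le b$. So the Fisher information matrix has trace at most $2b$.

Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and all outcomes. The score of each measurement has mean zero given $\theta$ and the past. The prior has Fisher information $\pi^2/t^2$ per coordinate. Hence
$$\mathbb E|S|^2\le2bN+4\pi^2bq^2\le42bN.$$
Integration by parts in $\theta$ gives $\mathbb E[(\hat g_j-g_j)S_e]=2M_{je}$. Choose a contraction $\mathsf R$ with $\operatorname{tr}(\mathsf R^TM)=\|M\|_1$. Then $2\|M\|_1=\mathbb E\langle\hat g-g,\mathsf RS\rangle$, and the Cauchy–Schwarz inequality finishes the proof. ∎

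*Proof of Theorem 2.* The upper bound is Corollary 1. Lemma 4 with the single coordinate $\mathrm Z_0$ and $Y_1=\mathrm Z_0$ gives $\mathcal R_N\ge1/(11N)$. It remains to obtain the second term of $\Lambda$.

*Reduction to a trace.* After an orthogonal change of the Majorana operators, $\sum_{u<v}a_{uv}\,i\gamma_u\gamma_v$ becomes $\sum_{k=1}^nx_k\,i\gamma'_{2k-1}\gamma'_{2k}$, with $x_k\ge0$ and $\sum x_k^2=\sum a_{uv}^2$. Its squared operator norm is therefore at most $n\sum a_{uv}^2$.

The observable anticommutes with the $n^2$ bilinears having $u\le n<v$. Use these as the $Y_e$, with $b=n$ and $\mathcal V$ the whole space, and let $\mathcal I$ index all bilinears.

Let $\Phi$ be the matrix of $\varphi(\operatorname{ad}_A)$ on the bilinears, and let $\Pi_\times$ project onto the $Y_e$. Then $M^T=\Pi_\times\Phi$. Since $\Phi$ is normal, its polar decomposition gives $\|M\|_1\ge\operatorname{tr}(\Pi_\times|\Phi|)$. By symmetry under permutations of the Majorana operators, all diagonal entries of $|\Phi|$ have the same expectation. Thus $\mathbb E\|M\|_1\ge\frac12\mathbb E\operatorname{tr}|\Phi|$.

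On the bilinears, $\operatorname{ad}_A$ has eigenvalues $\pm2x_k\pm2x_l$ for $k<l$, together with $n$ zeros. Let $\nu$ be the expected counting measure of the differences $x_k-x_l$ over all ordered pairs, including $k=l$. Then
$$\mathbb E\|M\|_1\ge\frac12\int\Big|\frac{\sin y}{y}\Big|\,\nu(dy).\tag{3}$$

*Many differences are small.* Put $L=\sigma\sqrt n$. Since $\mathbb E\sum x_k^2\le2n^2\sigma^2$, the expected number of $x_k$ in $[0,2L]$ is at least $n/2$. For $0<r\le L$, split this interval into at most $3L/r$ pieces of length at most $r$. The Cauchy–Schwarz and Jensen inequalities give
$$\nu([-r,r])\ge\frac{n^2r}{12L}.\tag{4}$$

*Few differences are near the zeros of the sine.* The joint density of the $x_k$ is proportional to $\prod_{k<l}(x_k^2-x_l^2)^2e^{-\sum x_k^2/2\sigma^2}$. They form a determinantal process [20, Ch. 13], whose two-point density is at most the product of its one-point densities.

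At $\sigma=1$ the one-point density is $2\sum_{k=0}^{n-1}\psi_{2k}^2$. Here the $\psi_j$ are the orthonormal Hermite functions with $-\psi_j''+x^2\psi_j/4=(j+\frac12)\psi_j$. A unit vector $\psi$ in their span satisfies $|\psi(x)|^2\le\|\psi\|_{L^2}\|\psi'\|_{L^2}\le\sqrt{2n}$. Maximizing over $\psi$ gives $\sum_k\psi_{2k}(x)^2\le\sqrt{2n}$. After rescaling, the one-point density is at most $3n/L$. So away from zero, $\nu$ has density at most $3n^2/L$.

Let $\mathcal Z$ be the set of points within $1/144$ of a nonzero multiple of $\pi$. Its intersection with $[-r,r]$ has length at most $r/72$. With (4), this gives
$$\nu([-r,r]\setminus\mathcal Z)\ge\frac{n^2\min(r,L)}{24L}\qquad(r>0).$$

*Conclusion.* Outside $\mathcal Z$ we have $|\sin y/y|\ge c/(1+|y|)=c\int_{|y|}^\infty(1+r)^{-2}dr$. Hence (3) yields
$$\mathbb E\|M\|_1\ge\frac{cn^2}{L}\int_0^\infty\frac{\min(r,L)}{(1+r)^2}\,dr=\frac{cn^2}{L}\log(1+L).$$
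Since $|\mathcal I|\le2n^2$, Lemma 4 and Jensen's inequality give
$$\mathcal R_N\ge\frac{(\mathbb E\|M\|_1)^2}{22n^3N}\ge\frac{c\log^2(1+\sigma\sqrt n)}{\sigma^2N}.$$
The theorem follows because $\sqrt\kappa\le4\sqrt n$. ∎

**Remark 1.** The damping by $\varphi(\operatorname{ad}_A)$ alone does not explain Theorem 1. For $L\ge1$, (4) gives $\mathbb E|\bar G_j|^2\ge c/L$. On the maximally mixed state, matchgate shadows estimate a bilinear $\bar G_j$ with variance $(2n-1)|\bar G_j|^2$. At $\sigma=1$ this is still $\Omega(p^{1/4})$ on average.

## 6 Proof of Theorem 1

### 6.1 Spectral Windows

Write $\mathfrak g$ as the orthogonal sum of its center and its simple ideals. An exceptional ideal has dimension at most 248. Every other ideal $\mathfrak g_i$ has an isomorphism $\pi_i$ onto a *classical matrix algebra* on $\mathbb C^{m_i}$, that is, one of the following:

- the traceless Hermitian matrices (unitary type);
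- the Hermitian matrices that anticommute with a fixed antiunitary $\mathcal C$, where $\mathcal C^2=I$ (orthogonal type) or $\mathcal C^2=-I$ (symplectic type).

In each case $m_i^2\le3\dim\mathfrak g_i$. Extend $\pi_i$ by zero to the other summands. Invariant inner products on a simple algebra are proportional, so $|X|^2=c_i\|\pi_i(X)\|_2^2$ on $\mathfrak g_i$ for some $c_i>0$. Hence $\pi_i(A)$ is Gaussian, with variance $s_i^2=\sigma^2/c_i$ in every Hilbert–Schmidt unit direction.

Fix $W>0$ and consider the cut points $\pm(l+\frac12)W$, $l=0,1,\dots$. Form three partitions of $\mathbb R$ into intervals, called *windows*. The first uses the cuts with $l$ even, the second those with $l$ odd, and the third all cuts. A cut point belongs to the window farther from zero. Each partition is symmetric about zero, and its windows have lengths in $[W,3W]$.

Fix one partition. For a window $B$, let $E_B$ be its midpoint. Let $P_B$ be the spectral projection of $\pi_i(A)$ on $B$, and let $w_B$ be its rank; we suppress the index $i$. Define $\Pi:\mathfrak g\to\mathfrak g$ on the classical ideals by
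$$\pi_i(\Pi X)=\sum_BP_B\pi_i(X)P_B,$$
and let $\Pi$ be the identity on the center and the exceptional ideals.

The matrix $\sum_BE_BP_B$, with its scalar part removed, lies in $\pi_i(\mathfrak g_i)$ because the partition is symmetric. Together these matrices define an element $A^\sharp\in\mathfrak g$, and $\Pi$ is the long-time average of conjugation by $e^{itA^\sharp}$. So $\Pi\mathfrak g$ is a Lie algebra and $\|\Pi X\|\le\|X\|$.

The simple ideals of $\Pi\mathfrak g$ are the exceptional ideals of $\mathfrak g$ and those arising from windows. In unitary type, a window contributes $\mathfrak{su}(w_B)$. In the other types, a pair $B\ne-B$ contributes $\mathfrak{su}(w_B)$, and the central window contributes an orthogonal or symplectic algebra on $\mathbb C^{w_B}$. The three Killing forms are $2w_B$, $w_B-2$ and $w_B+2$ times the trace form.

Apply Lemma 3 with $D=w_*^2$. For every threshold $w_*\ge16$, the same measurement shows that $\Pi$ has cost at most
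$$37w_*^2\|X\|^2+2Q_A(X),\qquad Q_A(X)=\sum_i\sum_{B:\ w_B\ge w_*}w_B\|P_B\pi_i(X)P_B\|_2^2.\tag{5}$$

Let $\Pi_1,\Pi_2,\Pi_3$ correspond to the three partitions. Two eigenvalues at distance less than $W$ are separated by at most one cut. In either case, $\Pi_1+\Pi_2-\Pi_3$ preserves the matrix entry between them. Therefore
$$h(\operatorname{ad}_A)=h(\operatorname{ad}_A)(\Pi_1+\Pi_2-\Pi_3)\quad\text{if }h(\omega)=0\text{ for }|\omega|\ge W.\tag{6}$$

### 6.2 The Effect of the Perturbation

The following lemma says that a fixed vector has little weight in windows that hold many eigenvalues. It is proved in Appendix A.

**Lemma 5.** Let $\mathsf A$ be Gaussian in a classical matrix algebra on $\mathbb C^m$, with arbitrary mean and variance $s^2$ in every unit direction. Fix one of the partitions and a unit vector $u$, and put $S_u=\sum_{B:\,w_B\ge w_*}w_B\|P_Bu\|^4$, where $w_*\ge16$. Then
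$$\mathbb ES_u\le CW^2/s^2,\qquad\Pr\big(S_u>CW^2/s^2\big)\le Cme^{-w_*}.$$

To pass from vectors to elements of $\mathfrak g$, we use the symmetry that the center of the Gaussian leaves intact. Fix a maximal abelian subalgebra $\mathfrak t\subseteq\mathfrak g$ containing $A(a_0)$.

**Lemma 6.** Let $X\in\mathfrak g$ be orthogonal to $\mathfrak t$, with $|X|\le1$. For $w_*=16$ we have $\mathbb EQ_A(X)\le CW^2/\sigma^2$. For $0<\delta<1/2$ and $w_*=C\log(2p/\delta)$, with probability at least $1-\delta$,
$$Q_A(X)\le C\log^2(2/\delta)\,W^2/\sigma^2.$$

*Proof.* Let $\tau$ be an independent Haar-random element of the torus of conjugations by $e^{iH}$, $H\in\mathfrak t$. It fixes $A(a_0)$ and preserves $|\cdot|$, so $\tau^{-1}A$ has the law of $A$. Hence $Q_A(X)$ has the law of $Q_{\tau^{-1}A}(X)=Q_A(\tau X)$.

Expand $X=\sum_\alpha X_\alpha$ in the complex root spaces of $\mathfrak t$, so that $\sum_\alpha|X_\alpha|^2\le1$. The torus acts on these spaces by distinct characters. Thus
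$$\mathbb E_\tau Q_A(\tau X)=\sum_\alpha Q_A(X_\alpha).$$
Only the classical ideals contribute. Let $u_1,\dots,u_{m_i}$ be an orthonormal weight basis of $\mathbb C^{m_i}$ for $\mathfrak t$. In this basis a root vector has at most two nonzero entries, say $\pi_i(X_\alpha)=x\,u_ku_l^\dagger+x'u_{k'}u_{l'}^\dagger$. Since $\|P_Bu_ku_l^\dagger P_B\|_2=\|P_Bu_k\|\|P_Bu_l\|$,
$$Q_A(X_\alpha)\le|x|^2(S_{u_k}+S_{u_l})+|x'|^2(S_{u_{k'}}+S_{u_{l'}}).$$
Also $(|x|^2+|x'|^2)/s_i^2=|X_\alpha|^2/\sigma^2$. Lemma 5 now gives the first claim.

For the second claim, apply the tail bound of Lemma 5 to all basis vectors of all classical ideals. The total failure probability is at most $C\sum_im_i^2e^{-w_*}\le\delta/2$. Outside this event, $\mathbb E_\tau Q_A(\tau X)\le CW^2/\sigma^2$.

Fix such an $A$. The classical roots have the forms $\pm\theta_k\pm\theta_l$, $\pm\theta_k$ and $\pm2\theta_k$. So $Q_A(\tau X)=\sum_b|F_b|^2$, where each $F_b$ is a trigonometric polynomial of total degree at most two in independent uniform angles. Hypercontractivity on the circle [21], tensorized, gives $\|F_b\|_{L^q}\le(q-1)\|F_b\|_{L^2}$ for $q\ge2$. Hence
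$$\|Q_A(\tau X)\|_{L^{q/2}(\tau)}\le q^2\,\mathbb E_\tau Q_A(\tau X).$$
Markov's inequality with $q=2+\log(2/\delta)$ completes the proof. ∎

### 6.3 Summing Over Frequency Scales

If $\sigma\sqrt\kappa\le2$, then $1+\kappa\le C\Lambda$, and the estimator at the end of Section 3 suffices. Otherwise put $J=\lceil\log_2(\sigma\sqrt\kappa)\rceil$.

Split $X=X^0+X^\perp$, where $X^0$ is the orthogonal projection onto $\mathfrak t$. This projection is the average over the torus. Hence $\|G_j^0\|\le1$, $\|G_j^\perp\|\le2$ and $|G_j^\perp|\le1$. The elements of $\mathfrak t$ commute and can be measured together. By Lemma 2(b), the map $X\mapsto\varphi(\operatorname{ad}_A)X^0$ has cost at most 1 at $G_j$.

For $X^\perp$, fix a smooth, real, even function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Put $\varphi_k(\omega)=\varphi(\omega)\chi(2^{-k}\omega)$. Its kernel is an average, with real weights of total mass one, of translates of $1_{[0,1]}$. A translation by $t$ changes $1_{[0,1]}$ by at most $2|t|$ in $L^1$. Therefore $\|\varphi-\varphi_k\|_*\le C2^{-k}$. Define
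$$h_0=\varphi_0,\qquad h_k=\varphi_k-\varphi_{k-1}\quad(0<k<J),\qquad h_J=\varphi-\varphi_{J-1}.$$
Then $\varphi=\sum_{k=0}^Jh_k$ and $\|h_k\|_*\le C2^{-k}$.

For $k<J$, apply (6) with $W=2^k$. Choose any threshold $w_k\ge16$, and let $Q_k$ be the sum of $Q_A(G_j^\perp)$ over the three partitions. By (5) and Lemma 2, the map $X\mapsto h_k(\operatorname{ad}_A)X^\perp$ has cost at most $C4^{-k}(w_k^2+Q_k)$ at $G_j$.

For $k=J$, apply Lemma 3 to $\mathfrak g$ itself. The cost is at most $C4^{-J}(1+\kappa)\le C(4^{-J}+\sigma^{-2})$.

Combine the terms by Lemma 2(a). Give probability $1/2$ to the $X^0$ term and probability $\frac1{4(J+1)}+2^{-k-3}$ to scale $k$. Only finitely many subalgebras occur up to conjugation, so all choices can be made measurably in $a$. Lemma 1 gives an unbiased estimator with
$$v_j(a)\le C\sum_{k<J}2^{-k}w_k^2+CJ\Big(\sigma^{-2}+\sum_{k<J}4^{-k}Q_k\Big).\tag{7}$$
The estimator does not depend on the thresholds.

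For part 1, take $w_k=16$. Lemma 6 gives $\mathbb EQ_k\le C4^k/\sigma^2$. So $\mathbb Ev_j\le C(1+J^2/\sigma^2)\le C\Lambda$.

For part 2, put $\lambda=\log(2p/\delta)$. At scale $k$, apply Lemma 6 to each generator and partition with failure probability $2^{-k}\delta/(6p)$. These probabilities sum to at most $\delta$. Outside the failure events, $w_k\le C(k+\lambda)$ and $Q_k\le C(k+\lambda)^24^k/\sigma^2$. By (7),
$$\max_jv_j(a)\le C\lambda^2+CJ^2(\lambda^2+J^2)/\sigma^2.$$
If $\sigma\le2p$, then $J\le C\lambda$. If $\sigma>2p$, then $J^4\le C\sigma^2$. In both cases the bound is at most $C\lambda^2\Lambda$. ∎

**Example 1.** For the Majorana bilinears on $n\ge3$ modes, the pointer can be replaced by matchgate shadows [7] inside each block. A pair of windows $\pm B$, or the central window, determines an even number $k\le2w_B$ of rotated Majorana operators. Measure the bilinears of a uniformly random perfect matching of these operators, and rescale by $k-1$.

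For the block component $X_B$ and $k\ge4$, the second moment operator is
$$(k-1)|X_B|^2+\frac{k-1}{k-3}\big(X_B^2-|X_B|^2\big)\le3k|X_B|^2.$$
The bound is immediate for $k=2$. Independent matchings in the blocks give total cost $\|X\|^2+\sum_B3k|X_B|^2$. This obeys (5) up to a constant, since $|X|\le\|X\|$. A single block of size $2n$ handles $\mathfrak g$ itself. After the reversed test, each shot is then one fermionic Gaussian unitary followed by a computational basis measurement.

## 7 Polynomial Size DLA Without Closure

Theorem 7 of [1] extends the polynomial-cost algorithm to Hermitian generators whose DLA has polynomial dimension. Theorem 1 has no such extension.

**Theorem 3.** Let $p$ be sufficiently large and $p^{-1/2}\le\sigma\le p^{1/2}$. There are $p$ traceless generators of norm at most one on $p$ qubits, with a DLA of dimension $O(p^4)$, and a Pauli observable, such that at $a_0=0$
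$$\mathcal R_N\ge\frac{c\sqrt p}{\sigma N}\qquad\text{for all }N\ge p^2.$$

*Proof.* Normalize a GUE matrix of size $w$ to have entries of variance $1/w$. There is an absolute constant $C_1$ such that its norm exceeds $C_1$ with probability at most $e^{-3w}$ [22, §4.4].

Let $m\in[6p^2,12p^2]$ be a power of two, and let $\Gamma_1,\dots,\Gamma_p$ be independent GUE matrices of size $m$. Set $G_j=\mathrm Z\otimes\Gamma_j/C_1$ and $O=\mathrm X\otimes I$. The remaining qubits are idle, and we fix their state. The DLA has dimension at most $2m^2$. With probability $1-o(1)$, all generators have norm at most one.

Put $L=2\sigma\sqrt p\in[2,2p]$. With probability at least $3/4$ we have $0<|a|\le L$; fix such an $a$. Choose an orthogonal matrix $\mathsf R$ with first row $a/|a|$. The matrices $\Gamma'_k=\sum_j\mathsf R_{kj}\Gamma_j$ are again independent GUE matrices, and $A=\mathrm Z\otimes H$ with $H=|a|\Gamma_1'/C_1$.

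If $\|\Gamma'_1\|\le C_1$, some interval of length one contains $w\ge m/(3L)\ge p$ eigenvalues of $H$. Let $P$ be its spectral projection. Given $\Gamma_1'$, the matrices $V_k=\sqrt{m/w}\,P\Gamma'_kP$ for $k=2,\dots,p$ are independent GUE matrices of size $w$.

Apply Lemma 4 with $\mathcal V=\mathbb C^2\otimes\operatorname{ran}P$, $Y_k=\mathrm Z\otimes V_k$ and all coordinates. With probability $1-o(1)$, uniformly in $a$, two further bounds hold:

- We can take $b=4C_1^2$, by a union bound over a $\frac12$-net of the unit sphere with at most $5^p$ points.
- We have $\sum_k\|V_k\|_2^2/w\ge p/2$, since this sum has mean $p-1$ and variance $2(p-1)/w^2$.

Let $\lambda_l$ be the eigenvalues of $H$ in the interval. In the corresponding eigenbasis,
$$(\mathsf RM)_{kk}=\frac{\sqrt{w/m}}{C_1w}\sum_{l,l'}\frac{\sin(\lambda_l-\lambda_{l'})}{\lambda_l-\lambda_{l'}}\,|(V_k)_{ll'}|^2\ge\frac{\sqrt{w/m}}{2C_1}\cdot\frac{\|V_k\|_2^2}{w}.$$
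Summing over $k$ gives $\|M\|_1\ge cp/\sqrt L$. So the sum of the $p$ errors at this $a$ is at least $cp^2/(LN)$.

By Fubini's theorem, some fixed choice of the $\Gamma_j$ has all $\|G_j\|\le1$ and satisfies this bound on a set of $a$ of probability at least $1/2$. Dividing by $p$ proves the theorem. ∎

## 8 Concluding Remarks

Under the closure condition of [1], a Gaussian perturbation of the parameters removes the need for a Hilbert–Schmidt bound on the observable. The resulting variance bound (1) decreases as the perturbation grows, and a closed Pauli family attains it for every $\sigma$.

The results have several limits. The estimator returns the gradient at the perturbed point, and a perturbation of constant size in every coordinate can change the circuit substantially. The observable must be available for the reversed test. We have not bounded the gate complexity for a general algebra. The lower bounds require $N\ge p^2$, and we do not claim that the additional logarithms in Corollary 1 are optimal. Finally, Theorem 3 leaves open the case of Pauli generators that are not closed but have a DLA of polynomial dimension.

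## A Proof of Lemma 5

In orthogonal type, take $\mathcal C$ to be complex conjugation. Splitting $u$ into real and imaginary parts changes only the constants, so assume that $u$ is real. Let $R$ project onto the span of $u$ in unitary and orthogonal type. In symplectic type, let it project onto the span of the orthogonal vectors $u$ and $\mathcal Cu$.

Let $\mathsf A'$ be the compression of $\mathsf A$ to the range of $I-R$, and let $H=(I-R)\mathsf AR$. Conjugation by $2R-I$ is an isometry of the algebra, so $H$ is independent of the two diagonal blocks. We condition on those blocks throughout.

For a window $B$, let $P'$ be the spectral projection of $\mathsf A'$ on $B$, and let $w'$ be its rank. Interlacing gives $|w'-w_B|\le2$. So only windows with $w'\ge w_*-2\ge14$ matter, and there are at most $m$ of them. Put $\ell=s\sqrt{w'}$, and let $r$ be the least singular value of $P'H$ on the range of $R$.

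**Step 1: a small-ball bound.** We claim that
$$\Pr(r\le t\ell)\le2(Ct)^{w'}\qquad(t>0).\tag{8}$$
The vector $h=Hu$ is an isotropic Gaussian with some mean, and with variance $s^2/2$ or $s^2/4$ per real coordinate. It is purely imaginary in orthogonal type and complex otherwise.

Consider any such Gaussian in real dimension at least $w'$. Its length is at most $t\ell$ with probability at most $(Ct)^{w'}$. To see this, project onto $w'$ coordinates and multiply the maximal density by the volume of the ball. This gives (8) in each type:

- In unitary type, $r=\|P'h\|$.
- In orthogonal type, $\overline{P'}$ is equal or orthogonal to $P'$. So $r^2\ge\frac12\|(P'\vee\overline{P'})h\|^2$, and $P'\vee\overline{P'}$ is a real projection of rank at least $w'$.
- In symplectic type, the columns of $P'H$ are $P'h$ and $-\mathcal CP''h$, where $P''$ is the projection for $-B$. If $B=-B$, they are orthogonal and of equal length, so $r=\|P'h\|$. Otherwise they are independent. Then $\sqrt2\,r$ is at least the smaller of the two distances from one column to the complex line through the other. Given the other column, each distance is the length of a Gaussian vector of real dimension $2w'-2\ge w'$.

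In particular, $\mathbb E(\ell/r)^8\le C$.

**Step 2: resolvent inequalities.** Put $z=E_B+iW$, so that $|\lambda-z|\le2W$ for $\lambda\in B$. Define
$$\mathcal G=(\mathsf A-z)^{-1},\qquad\beta=\|\mathcal GR\|=\|R\mathcal G\|,\qquad\gamma=\|R\mathcal GR\|.$$
The identity $W\mathcal G^\dagger\mathcal G=\operatorname{Im}\mathcal G$ gives $W\beta^2\le\gamma$. Multiplying $(\mathsf A-z)\mathcal GR=R$ on the left by $P'$ gives
$$P'H\,R\mathcal GR=-(\mathsf A'-z)P'\mathcal GR,$$
so $r\gamma\le2W\beta$. Consequently,
$$\beta\le\frac2r,\qquad\gamma\le\frac{2W\beta}{r}\le\frac{4W}{r^2},\qquad\|P_Bu\|^2\le4W^2\beta^2\le4W\gamma.\tag{9}$$

By (8), all relevant windows have $r\ge c\ell$, except with probability $Cme^{-w_*}$. In that case (9) gives $w_B\|P_Bu\|^2\le CW^2/s^2$ for each of them. Since $\sum_B\|P_Bu\|^2=1$, the tail bound follows.

**Step 3: resampling.** For the expectation we prove
$$\mathbb E\gamma^2\le CW^2\ell^{-2}\,\mathbb E\beta^2.\tag{10}$$
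Let $\hat P=P'$ in unitary type, and $\hat P=P'\vee\mathcal CP'\mathcal C^{-1}$ otherwise. Then $\hat PH$ is independent of $(I-\hat P)H$, and it determines $r$. The quantity $d=\|\hat P(H-\mathbb EH)\|_2$ satisfies $\mathbb Ed^4\le C\ell^4$.

Replace $\hat PH$ by an independent copy, and mark the resulting quantities with tildes. Then $\tilde{\mathsf A}-\mathsf A=\Delta+\Delta^\dagger$, where $\Delta=\Delta R$ and $\|\Delta\|\le d+\tilde d$. The resolvent identity and (9) give
$$\gamma\le\tilde\gamma+\|\Delta\|(\beta\tilde\gamma+\gamma\tilde\beta)\le W\tilde\beta\Big(\frac2{\tilde r}+\frac{4\|\Delta\|}{r\tilde r}+\frac{4\|\Delta\|}{r^2}\Big).$$
For suitable constants, the event $\mathcal E=\{\tilde r\ge c\ell,\ \tilde d\le C\ell\}$ has probability at least $1/2$. It depends only on the new sample, so it is independent of $\gamma$. On $\mathcal E$,
$$\gamma\le CW\ell^{-1}\tilde\beta F,\qquad F=(1+d/\ell)(1+\ell/r)^2.$$
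The factor $F$ depends only on the discarded sample, so it is independent of $\tilde\beta$. Step 1 and the Cauchy–Schwarz inequality give $\mathbb EF^2\le C$. Hence
$$\tfrac12\mathbb E\gamma^2\le\mathbb E[\gamma^21_{\mathcal E}]\le CW^2\ell^{-2}\,\mathbb E\tilde\beta^2.$$
Since $\tilde\beta$ has the law of $\beta$, this is (10).

**Step 4: summation.** Write $\beta_B$ for the value of $\beta$ at the window $B$. By (9), (10) and $w_B\le w'+2$,
$$\mathbb ES_u\le\frac{CW^2}{s^2}\,\mathbb E\sum_BW^2\beta_B^2.$$
The midpoints $E_B$ are at least $W$ apart and $\operatorname{tr}R\le2$. Therefore
$$\sum_BW^2\beta_B^2\le2\sup_{\lambda\in\mathbb R}\sum_B\frac{W^2}{(\lambda-E_B)^2+W^2}\le C.$$
Removing the conditioning completes the proof. ∎
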